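# Scale Stability of Local Covariance: Linear Flatness Bounds and a Square-Root Law for Support Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much geometry is forced when a multiscale SVD is nearly constant across scales. Consider the covariance of a compactly supported probability measure on a ball, divided by the squared radius. Suppose that, at every support point and throughout a long window of radii, this matrix changes by at most a small $\epsilon$ per octave, has a small rank-$D$ residual, and has an eigenvalue at least $\gamma$. We prove that the support is then bilaterally $O(\epsilon)$-flat inside the window, up to terms that decay away from its endpoints. The constants depend only on $D$ and $\gamma$. No mass bound is assumed, so the result applies directly to a point cloud.

We then consider atomless measures on $\mathbb R^q$ whose compact support has Hausdorff dimension $s\in[1,q)$. The least possible small-scale oscillation, measured uniformly over centers, is comparable to $\sqrt{s-\lfloor s\rfloor}$, with constants depending on $q$. Snowflake examples show that the linear and square-root orders are optimal, and that eigenvalues alone cannot give the linear bound. Our constants come from compactness and are not explicit.

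## 1 Introduction

The geometric results of Choi (2026) follow the order

$$\text{bilateral flatness}\ \longrightarrow\ \text{manifold}\ \longrightarrow\ \text{stable local covariance}.$$

Flatness at one scale gives a smooth witness (Corollary 2 there). Summable flatness gives a $C^1$ support (Theorem 3). With a positive continuous density, the normalized covariance then converges to $P/(d+2)$, where $P$ is the tangent projection (Proposition 7). We determine how far these implications can be reversed quantitatively.

**The missing direction.** Bilateral flatness requires the support to lie near a disk and the whole disk to lie near the support. Section 5.1 of that paper observes that an SVD fit and its scale stability do not establish this, and a separate grid on every local disk is proposed. The observation is correct for the residuals and fitted subspaces considered there. A Cantor subset of a line has zero residual and a constant fitted subspace.

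The situation changes if one compares the entire normalized covariance matrix across scales. Its stability controls both directions, with a linear error and without dependence on the ambient dimension. We do not assume that the matrix is close to $P/(d+2)$.

**The lower bound.** A support of non-integer dimension must therefore make the covariance of an atomless measure oscillate. We find the order of the least possible oscillation. It is $\sqrt\sigma$ at dimension $d+\sigma$, whereas it stays bounded away from zero just below an integer.

## 2 Related work

**Local covariance and manifold fitting.** Little, Maggioni and Rosasco (2017), Arias-Castro, Lerman and Zhang (2017), and Lim, Oberhauser and Nanda (2024) deduce the behavior of local covariances from a geometric model. Fefferman et al. (2020) construct a manifold from bilateral flatness. We obtain that flatness hypothesis from covariances.

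**Geometry from ball masses.** The theorems of Marstrand (1964) and Preiss (1987) deduce integer dimension and rectifiability from the existence of densities. The closest predecessors of our flatness theorem are David, Kenig and Toro (2001) and Preiss, Tolsa and Toro (2009). They study measures whose ball-mass ratios approach those of a $d$-plane, in a fixed ambient space. For $d\ge3$ such a condition does not force flatness everywhere, because of the cone of Kowalski and Preiss (1987). Our condition prescribes no limiting value and leaves no singular points.

**Other multiscale statistics.** Centers of mass are studied by Mattila and Preiss (1995) and Villa (2019). Chousionis et al. (2016) characterize uniform rectifiability of Ahlfors regular measures by differences of densities. David and Vellis (2026) pass from one-sided to two-sided flatness for sets already known to be linearly locally contractible manifolds. We assume neither Ahlfors regularity nor any topology.

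**Borrowed methods.** We use Preiss's tangent measures, the analyticity argument of Kirchheim and Preiss (2002), and improvement of flatness in the style of De Giorgi. One step adapts the transversality of singular sets of convex functions (Alberti, Ambrosio and Cannarsa, 1992). The quadratic relation between flatness and dimension is due to Mattila and Vuorinen (1990). Its sharpness on Koch curves is classical; see Badger and Lewis (2015, Example 1.2).

## 3 Contributions and logical scope

1. **A finite-scale certificate.** Theorem 1 bounds bilateral flatness linearly by covariance oscillation, under residual and nondegeneracy conditions. Corollary 2 turns this into a smooth witness for a point cloud.
2. **A lower bound of optimal order.** Theorem 3 determines the least oscillation of an atomless measure at every support dimension, up to constants depending on $q$.
3. **Limits of improvement.** Proposition 5 shows that the linear bound is optimal and needs the singular vectors.

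All the hypotheses concern every support point. Proofs are in the appendices.

## 4 Setting and stability conditions

Let $\mu$ be a probability measure with compact support $E\subset\mathbb R^q$. Balls are closed, $\|\cdot\|$ is the operator norm, and eigenvalues are listed in decreasing order. For $Z\sim\mu$ and $x\in E$, put

$$C_x(r)=\operatorname{Cov}(Z\mid Z\in B(x,r)),\qquad A_x(r)=r^{-2}C_x(r).$$

The *oscillation* and the *rank-$D$ residual* are

$$\omega(r)=\sup_{x\in E}\ \sup_{r\le t\le2r}\|A_x(t)-A_x(r)\|,\qquad T_D(x,r)=\sum_{j>D}\lambda_j(A_x(r)).$$

Since $0\preceq A_x(r)\preceq I$, we have $\omega\le1$. We call $\mu$ *$(\epsilon,D)$-stable* on an interval if $\omega(r)\le\epsilon$ and $T_D(x,r)\le\epsilon$ for all $x\in E$ and all $r$ in that interval. The residual condition is empty when $D=q$. These notions are unchanged when $\mu$ is multiplied by a constant.

The bilateral and one-sided flatness numbers are

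$$\theta_d(x,r)=\frac1r\min_V d_H\bigl(E\cap B(x,r),(x+V)\cap B(x,r)\bigr),$$

$$\beta_d(x,r)=\frac1r\min_V\max_{z\in E\cap B(x,r)}\operatorname{dist}(z,x+V),$$

where $V$ ranges over linear $d$-planes. Thus $\beta_d\le\theta_d\le1$.

## 5 Theory and sharp bounds

**Theorem 1 (Linear flatness from covariance stability).** *Fix an integer $D\ge1$ and $0<\gamma\le1/(2D+4)$. There are $\epsilon_0,K,C>0$, depending only on $D$ and $\gamma$, with the following property in every ambient dimension.*

*Let $0<K^2r_-\le r_+$. Suppose that $\mu$ is $(\epsilon_0,D)$-stable on $[r_-,r_+]$, and that $\lambda_1(A_x(r))\ge\gamma$ for all $x\in E$ and $r\in[r_-,r_+]$. Then $E$ splits into possibly empty compact sets $E_1,\dots,E_D$ at mutual distances greater than $r_+/K$. For $x\in E_d$ and $Kr_-\le r\le r_+/K$, exactly $d$ eigenvalues of $A_x(r)$ exceed $\gamma$, and*

$$\theta_d(x,r)\le C\left(\sup_{r_-\le t\le r_+}\min\Bigl\{\frac tr,\frac rt\Bigr\}^{1/2}\omega(t)+\sqrt{\frac{r_-}r}+\sqrt{\frac r{r_+}}\right).\tag{1}$$

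*Proof:* Appendices A–C. We first classify measures with zero oscillation. We then show that stability supplies the mass bounds needed for compactness, and linearize around a plane.

### 5.1 A smooth witness from local covariances

**Corollary 2 (Covariance certificate).** *For each $d\ge1$ there are $\epsilon_d,C_d>0$ with the following property. Let $Y\subset\mathbb R^q$ be a finite point cloud, $r>0$ and $0<\epsilon\le\epsilon_d$. Suppose that its empirical measure is $(\epsilon,d)$-stable on $[\epsilon^2r,\epsilon^{-2}r]$, and that $\lambda_d(A_y(t))>1/(2d+4)$ for all $y\in Y$ and $t$ in this interval. Then some compact smooth $d$-manifold $M$ without boundary satisfies*

$$d_H(Y,M)\le C_d\,\epsilon r,\qquad\operatorname{reach}(M)\ge r/3.$$

*Proof:* Appendix C.2.

For $N$ points the hypotheses involve at most $N^2$ covariance matrices. They hold, for example, for sufficiently many equally spaced points on a large circle. On the confidence event of Choi's Theorem 1, the latent support is within Hausdorff distance $\eta$ of the cloud of replicate means. If that cloud passes the test, the latent support is within $\eta+C_d\epsilon r$ of $M$.

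### 5.2 The least oscillation at a given dimension

Write $\omega_\mu=\limsup_{r\downarrow0}\omega(r)$. For $0\le s\le q$, let $\Omega_q(s)$ be the infimum of $\omega_\mu$ over atomless probability measures on $\mathbb R^q$ with compact support of Hausdorff dimension $s$.

**Theorem 3 (Square-root law).** *For $q\ge2$ there are $c_q,C_q>0$ such that*

$$c_q\sqrt{s-\lfloor s\rfloor}\ \le\ \Omega_q(s)\ \le\ C_q\sqrt{s-\lfloor s\rfloor}\qquad(1\le s<q).$$

*For $0\le s<1$ and for $s=q$, one has $c_q\le\Omega_q(s)\le1$.*

*Proof:* Appendices D and E.

The weights in (1) also recover the summable flatness assumed in Choi's Theorem 3.

**Corollary 4 (Summable oscillation).** *Let $\mu$ be atomless, with compact support $E\subset\mathbb R^q$, $q\ge2$. If $\sum_{j\ge0}\omega(2^{-j})<\infty$, then $E$ is a disjoint union of compact sets $E_1,\dots,E_{q-1}$, and each nonempty $E_d$ satisfies*

$$\sum_{j\ge0}\ \sup_{x\in E_d}\theta_d(x,2^{-j})<\infty.$$

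*Proof:* Appendix D.3.

### 5.3 Limits of further improvement

**Proposition 5 (Snowflake surfaces).** *For $d\ge1$ and all sufficiently small $\alpha>0$, there is an atomless, compactly supported probability measure $\mu$ on $\mathbb R^{d+1}$ with the following properties. The constants $c,C>0$ depend only on $d$.*

1. *$\dim_HE=d-1+\log4/\log(2+2\cos\alpha)$, which lies between $d+c\alpha^2$ and $d+C\alpha^2$.*
2. *$\omega_\mu\le C\alpha$.*
3. *For all small $r$ and all $x\in E$, the eigenvalues of $A_x(r)$ are within $C\alpha^2$ of $\bigl(\frac1{d+2},\dots,\frac1{d+2},0\bigr)$.*
4. *$\limsup_{r\downarrow0}\sup_{x\in E}\theta_d(x,r)\ge c\alpha$.*

*Proof:* Appendix E.

These measures satisfy the hypotheses of Theorem 1 at all small scales. Hence $\omega$ in (1) cannot be replaced by a function of smaller order. Nor can it be replaced by the oscillation of the eigenvalues, which here is $O(\alpha^2)$.

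Some nondegeneracy is also necessary. Give a dense sequence in any compact set weights proportional to $\delta^j$. Every ball then has an atom carrying at least a fraction $1-\delta$ of its mass, so $\operatorname{tr}A_x(r)\le4\delta$ everywhere. Thus Theorem 1 needs its eigenvalue condition, and Theorem 3 fails if atoms are allowed.

## 6 Discussion and limitations

**Constants.** The proof does not compute $\epsilon_0$, $K$ or $C$. Corollary 2 is therefore an existence certificate, and a numerical implementation would need explicit values. We do not claim that the endpoint exponents $1/2$ in (1) are optimal.

**Scope.** Theorem 3 concerns the dimension of the support, and its oscillation is a supremum over centers. It gives no rate at a typical center. Passing from a point cloud to an unobserved latent support still requires a coverage assumption.

## Appendix A. The case of zero oscillation

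We use three elementary facts about Radon measures.

**(P1)** Suppose measures converge weakly, and centers and radii converge. Then ball masses and covariances converge, provided the limiting ball has positive mass and null boundary. For a fixed center only countably many spheres have positive mass, and $t\mapsto C_x(t)$ is right-continuous. An identity $C_x(t)=t^2A$ therefore passes to the limit at every radius.

**(P2)** Let $x$ be a $\nu$-density point of a Borel set $F$. If $\langle v,z-x\rangle=o(|z-x|)$ as $z\to x$ in $F$, then $v^{\mathsf T}A_x(r)v\to0$ as $r\downarrow0$. Indeed, the variance is at most the mean of $\langle v,z-x\rangle^2$. By Besicovitch's theorem, almost every point of $F$ is a density point.

**(P3)** Suppose $\nu$ is carried by an affine space of positive dimension and vanishes on its proper affine subspaces. Then, for almost every $x$, all spheres centered at $x$ are null. Indeed, points and perpendicular bisectors are null, so $\{(x,y,z):|y-x|=|z-x|\}$ is $\nu^3$-null, and Fubini's theorem applies.

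**Lemma 6.** *Let $\nu\ne0$ be a Radon measure on a Euclidean space. If $A_x(r)$ is independent of $r>0$ for every $x\in\operatorname{supp}\nu$, then $\nu$ is a multiple of $\mathcal H^d$ on an affine $d$-plane, for some $d\ge0$.*

*Proof.* Put $E=\operatorname{supp}\nu$. In Steps 1–3 assume that $A_x(r)=A$ is also independent of $x$.

**Step 1: vary the center and the radius.** Identify the affine hull of $E$ with $\mathbb R^d$, and assume $d\ge1$. Then $A$ is positive definite. By (P2), hyperplanes are null, and for every $x\in E$,

$$\langle v,y-x\rangle=o(|y-x|)\ \text{ as }y\to x\text{ in }E\quad\Longrightarrow\quad v=0.\tag{2}$$

By (P3), almost every $x$ is the center of null spheres only. Translate such a point to $0$. The mass $m(r)$ and centroid $b(r)$ of $B(0,r)$ are continuous and locally of bounded variation. Set

$$Q_r(z)=(z-b(r))^{\otimes2}-r^2A.$$

Write $b(y,t)$ for the centroid of $B(y,t)$. For $y\in E$,

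$$\int_{B(y,r+h)}Q_r\,d\nu=\nu(B(y,r+h))\bigl[(2rh+h^2)A+(b(y,r+h)-b(r))^{\otimes2}\bigr].\tag{3}$$

Integrate this against $\phi(r)\,dr$, where $\phi\in C_c(0,\infty)$, and let $\rho=|y|+|h|\to0$.

On $\operatorname{supp}\phi$, the masses and centroids of $B(y,r+h)$ and $B(0,r)$ differ by $O(\Delta(r))$, where $\Delta(r)=m(r+\rho)-m(r-\rho)$. There $\sup\Delta\to0$ and $\int\Delta\,dr=O(\rho)$, so $\int\Delta^2dr=o(\rho)$. The right side of (3) therefore integrates to

$$2hA\int\phi\,r\,m\,dr+o(\rho).$$

The left side vanishes at $y=0$, $h=0$. Subtracting that value and using Fubini's theorem, its integral is

$$\int\!\!\int_{|z-y|-h}^{|z|}\phi(r)Q_r(z)\,dr\,d\nu(z)=\int\Bigl(h+\frac{\langle y,z\rangle}{|z|}\Bigr)\phi(|z|)Q_{|z|}(z)\,d\nu+o(\rho).$$

First take $y=0$. Then take $h=0$, apply (2), and absorb $1/|z|$ into $\phi$. For every $\phi\in C_c(0,\infty)$ we obtain

$$\int\phi(|z|)\,Q_{|z|}(z)\,d\nu=2A\int\phi\,r\,m\,dr,\tag{4}$$

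$$\int\phi(|z|)\,z\otimes Q_{|z|}(z)\,d\nu=0.\tag{5}$$

**Step 2: dimension at least two.** Put $\eta=z-b(|z|)$. Subtract (4), with test function $\phi b_k$, from the $k$th component of (5). This gives

$$\int\phi\,\eta_i\eta_j\eta_k\,d\nu=A_{ij}w_k,\qquad w=\int\phi\,|z|^2\eta\,d\nu-2\int\phi\,r\,m\,b\,dr.$$

The left side is symmetric in its three indices, so $A_{ij}w_k=A_{kj}w_i$. Contracting with $(A^{-1})_{ij}$ gives $(d-1)w=0$. Hence $w=0$.

The image of the vector measure $\eta\,\nu$ under $z\mapsto|z|$ is $d(mb)-b\,dm=m\,db$. Thus $r^2\,db=2rb\,dr$, and $b(r)/r^2$ is constant. Since $|b(r)|\le r$, letting $r\to\infty$ shows that $b\equiv0$.

The trace of (4) now reads

$$(1-\operatorname{tr}A)\,r^2\,dm=2(\operatorname{tr}A)\,r\,m\,dr.$$

So $\nu(B(x,r))=c(x)r^p$ for almost every $x$, with $p=2\operatorname{tr}A/(1-\operatorname{tr}A)$. Comparing large balls shows that $c(x)$ is constant.

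Every isotropic Gaussian convolution of $\nu$ is therefore real analytic, and it is constant on $E$. By (2) and induction, all its derivatives vanish on $E$. It is thus constant on $\mathbb R^d$. Letting the variance tend to zero shows that $\nu$ is a multiple of Lebesgue measure.

**Step 3: dimension one.** Here $\nu$ has no atoms, so Step 1 applies at every $x\in E$. Equation (5) says that the two sides of $x$ contribute equally to (4). Hence, on $\mathbb R\setminus\{x\}$,

$$\bigl[(z-b(x,r))^2-Ar^2\bigr]\nu(dz)=Ar\,\nu(B(x,r))\,dz,\qquad r=|z-x|.$$

In particular $E=\mathbb R$. Let $f$ be the density of the absolutely continuous part of $\nu$. For almost every $z$, the corresponding identity of densities holds for all rational $x$, and by continuity for all $x\ne z$. Translate such a $z$ to $0$.

Put $k=A/4$ and $G(\ell)=\nu([0,\ell])$, and let $\ell g(\ell)$ be the centroid of $[0,\ell]$. Set $X=\ell G'/G$ and $Y=\ell g'$. Taking $x=\ell/2$, first with $z=0$ and then with $z=\ell$, gives

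$$f(0)\,\ell\,(g^2-k)=2kG\quad\text{for all }\ell>0,\qquad\bigl((1-g)^2-k\bigr)X=2k\quad\text{a.e.}$$

Differentiating the first identity gives $(g^2-k)(X-1)=2gY$ almost everywhere. The identity $(\ell gG)'=\ell G'$ gives $Y=(1-g)X-g$. Eliminating $X$ and $Y$,

$$(g^2+k)\bigl((1-g)^2-k\bigr)+2k(3g^2-2g-k)=0.$$

This is a monic quartic, so the continuous function $g$ is constant. Then $G$ is linear. Since the left endpoint was almost arbitrary, $\nu$ is a multiple of Lebesgue measure.

**Step 4: a matrix $A(x)$ depending on the center.** By Lusin's theorem, almost every $x$ is a density point of a compact set $F$ on which $A(\cdot)$ is continuous. By Preiss (1987, Theorem 2.5), at almost every $x$ some normalized dilations of $\nu$ about $x$, at scales tending to zero, converge to a nonzero Radon measure $\tau$.

Every point of $\operatorname{supp}\tau$ is a limit of rescaled points of $F$. By (P1), $\tau$ has the constant normalized covariance $A(x)$. Steps 1–3 give $A(x)=P/(d+2)$ for an orthogonal projection $P$ of some rank $d$.

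The kernel of $A(x)$ is the orthogonal complement of the affine hull of $E$, so $P$ does not depend on $x$. By (P1), the formula extends to every $x\in E$. Steps 1–3 now apply to $\nu$ itself. ∎

## Appendix B. Compactness without a mass condition

Fix $D$ and $\gamma$ as in Theorem 1, and set $\Lambda=4\cdot17^D$. Call a pair $(x,r)$, with $x\in E$, *regular* if

$$\mu(B(x,2r))\le\Lambda\,\mu(B(x,r))\quad\text{and}\quad\lambda_1(A_x(r))\ge\gamma.$$

Its *rank* is the number of eigenvalues of $A_x(r)$ exceeding $\gamma$.

We regard every Euclidean space as a subspace of $\ell^2$. Fact (P1) remains valid there in operator norm, by Skorokhod representation and bounded convergence.

**Lemma 7.** *Let $\mu_n$ be finite measures with compact supports $E_n\subset\mathbb R^{q_n}$. Suppose that $\mu_n$ is $(1/n,D)$-stable on $[1/n,n]$, that $(0,1)$ is regular, and that $\mu_n(B(0,1))=1$. After linear isometries and along a subsequence, there is a linear $d$-plane $V$, with $1\le d\le D$, such that:*

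1. *$\mu_n$ converges weakly on bounded sets to a positive multiple of $\mathcal H^d|_V$.*
2. *On each bounded set, $\operatorname{dist}(\cdot,V)\to0$ uniformly on $E_n$, and $\operatorname{dist}(\cdot,E_n)\to0$ uniformly on $V$.*

*Proof.* Write $A_n(y,t)$ for the normalized covariances of $\mu_n$.

**Step 1: a limit in one ball.** Arrange that the centroid of $B(0,2)$ and the top $D$ eigenvectors of $A_n(0,2)$ lie in a fixed space $W=\mathbb R^{D+1}$. Let $\Pi$ be the projection onto $W$. Then

$$\int_{B(0,2)}|(I-\Pi)z|^2\,d\mu_n\le4\Lambda/n.\tag{6}$$

Along a subsequence, $\mu_n|_{B(0,2)}$ therefore converges weakly to a measure $\nu$ on $W$, and $\nu(B(0,1))\ge1$.

Let $U=\{y\in W:|y|<2\}$ and $S=U\cap\operatorname{supp}\nu$. For $y\in S$, choose $y_n\in E_n$ tending to $y$. By stability and (P1), the normalized covariance of $\nu$ at $y$ is a single matrix $A(y)$ for all $t<2-|y|$. Moreover, $A_n(y_n,t)\to A(y)$ locally uniformly in $t\in(0,\infty)$.

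We claim that $\nu\{y\in S:A(y)\ne0\}>0$. If $A(y)=0$, no other support point is closer to $y$ than $2-|y|$. Were the claim false, $\nu|_{B(0,3/2)}$ would thus be a finite sum of atoms. Its covariance on $B(0,t)$ would be constant on a subinterval of $(1,3/2)$. But this covariance equals $t^2\lim_nA_n(0,1)$, and the limit is nonzero. This proves the claim.

**Step 2: mass cannot become infinite at a finite distance.** Pass to a subsequence along which $\mu_n(B(y,t))$ converges in $[0,\infty]$ for all rational $y\in W$ and rational $t>0$. For $y\in U$, define

$$R(y)=\sup\{t:\ \sup_n\mu_n(B(y,t))<\infty\}\ \ge\ 2-|y|.$$

Then $\mu_n(B(y,t))\to\infty$ for $t>R(y)$. The function $R$ is either identically infinite, or finite and $1$-Lipschitz. Suppose it is finite. Put $f(y)=|y|^2-R(y)^2$ and

$$N(y)=\bigl\{p\in W:\ |p-y|\le R(y),\ \ 2\langle p,y'-y\rangle\le f(y')-f(y)\ \text{ for all }y'\in U\bigr\}.$$

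Fix $y\in S$. Choose $t_n\downarrow R(y)$ so slowly that $\mu_n(B(y_n,t_n))\to\infty$, and let $Z_n$ have the conditional law on this ball. Then $|Z_n-y|\le R(y)+o(1)$. For each $y'\in U$ and $\delta>0$, we also have $|Z_n-y'|\ge R(y')-\delta$ with probability tending to one.

Subtract the squares of these inequalities, and let $y'$ range over a countable dense set. It follows that every limit law of $\Pi Z_n$ is carried by $N(y)$. Such a law has covariance $R(y)^2A(y)$. Hence

$$\operatorname{range}A(y)\subset\operatorname{span}\bigl(N(y)-N(y)\bigr).\tag{7}$$

On $S$, the map $N$ has nonempty compact values, is bounded, and has closed graph. It is therefore Borel for the Hausdorff metric. Its definition gives

$$\langle p'-p,y'-y\rangle\ge0\qquad(p\in N(y),\ p'\in N(y')).$$

By Lusin's theorem, $N$ is continuous on some compact $F\subset\{A\ne0\}$ of positive mass. Let $y$ be a density point of $F$, and let $p_1,p_2\in N(y)$. As $y'\to y$ in $F$, we can choose $p'\in N(y')$ tending to $p_2$. Thus

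$$\langle p_2-p_1,y'-y\rangle\ge-o(|y'-y|).$$

Exchanging $p_1$ and $p_2$ shows that the left side is $o(|y'-y|)$. By (P2), $A(y)(p_2-p_1)=0$. Together with (7), this gives $A(y)^2=0$, a contradiction. So $R\equiv\infty$.

**Step 3: identify the limit.** The masses are now bounded on every ball. For fixed $t\ge2$, stability and (6) give

$$\operatorname{tr}\bigl((I-\Pi)A_n(0,t)\bigr)\le D\,\|(I-\Pi)A_n(0,t)(I-\Pi)\|+1/n\longrightarrow0.$$

So $(I-\Pi)z$ is asymptotically constant in $L^2(\mu_n|_{B(0,t)})$. By (6), that constant tends to zero. A further subsequence therefore converges on all bounded sets to a measure on $W$.

By stability, (P1) and Lemma 6, this limit is a multiple of $\mathcal H^d$ on an affine $d$-plane $V$. Step 1 gives $d\ge1$, and the residual condition gives $d\le D$. Let $P$ be the projection onto the direction of $V$.

Finally, let $y_n\in E_n$ be bounded. Along a subsequence, $\operatorname{dist}(y_n,V)\to h$ and the projections of $y_n$ onto $V$ converge. For $t>h$, the conditional law on $B(y_n,t)$ tends to the uniform law on a disk of radius $\sqrt{t^2-h^2}$. Thus

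$$A_n(y_n,t)\longrightarrow\Bigl(1-\frac{h^2}{t^2}\Bigr)\frac P{d+2}.$$

Stability forces $h=0$. This proves the first half of assertion 2, and shows that $0\in V$. The second half follows from weak convergence. ∎

**Lemma 8.** *There is $n_0=n_0(D,\gamma)\ge128$ with the following property. Suppose that $\mu$ is $(1/n_0,D)$-stable on $[r/n_0,n_0r]$ and that $(x,r)$ is regular, with rank $d$. Then $1\le d\le D$ and $\theta_d(x,r)\le1/10$. Moreover, every pair $(y,t)$ with $y\in E\cap B(x,2r)$ and $r/2\le t\le2r$ is regular and has rank $d$.*

*Proof.* Otherwise, rescale a sequence of counterexamples and apply Lemma 7, with limit plane $V$ of dimension $d$. Uniformly over the indicated pairs, $A_n(y,t)\to P/(d+2)$ and the doubling ratio tends to $2^d<\Lambda$. Since $1/(d+2)\ge2\gamma$, these pairs are eventually regular and have rank $d$.

Also $\theta_d(0,1)\to0$. To see this, use the plane spanned by $d$ points of $E_n$ converging to a basis of $V$. These conclusions contradict the choice of the sequence. ∎

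## Appendix C. The finite-scale bounds

### C.1 Proof of Theorem 1

We take $\epsilon_0=1/K$, with $K\ge n_0$ chosen in Step 2.

**Step 1: every interior pair is regular.** Let $r\in J=[n_0r_-,r_+/n_0]$, and suppose that $(x,r)$ is not regular. Then its doubling inequality fails.

Since $T_D(x,2r)\le1/128$, Markov's inequality places half the mass of $B(x,2r)$ within $r/4$ of an affine plane of dimension at most $D$. The projection of the ball onto that plane has an $r/4$-net with at most $17^D$ points. This half of the mass is therefore covered by $17^D$ sets of diameter at most $r$. Consequently some $y\in E\cap B(x,2r)$ satisfies

$$\mu(B(y,r))\ge\frac{\mu(B(x,2r))}{2\cdot17^D}>2\mu(B(x,r)).$$

The pair $(y,r)$ is not regular either, since Lemma 8 would then make $(x,r)$ regular. Iteration produces balls of unbounded mass, which is impossible.

By Lemma 8, the rank of $(x,r)$ is independent of $r\in J$. It also agrees at support points within distance $2r_+/n_0$ of each other. Let $E_d$ be the set where the rank is $d$. For nonempty $E_d$, put $\beta(r)=\sup_{x\in E_d}\beta_d(x,r)$.

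**Step 2: improvement of one-sided flatness.** We claim that there are $L=L(D)$ and $K\ge\max\{n_0,L\}$ such that, for $Kr_-\le r\le r_+/K$,

$$\beta(r)\le\frac1{\sqrt{8L}}\max\Bigl\{\beta(2Lr),\ \beta(r/L),\ L^2\!\!\sup_{r/L\le t\le Lr}\!\!\omega(t)\Bigr\}.\tag{8}$$

Fix a large power of two $L$, and suppose that (8) fails for every large $K=n$. Rescale the counterexamples so that it fails at $(x,r)=(0,1)$, with a fixed $d$. Lemma 7 gives a limit plane $V$, with projection $P$, and a limit measure $\nu$.

Put $\kappa_n=\sqrt{8L}\,\beta_d(0,1)$. Then $\kappa_n$ exceeds the maximum in (8), and $0<\kappa_n\to0$. Optimal planes for $\beta_d(0,2L)$ converge to $V$, by assertion 2 of Lemma 7. After isometries tending to the identity, we may assume that they equal $V$.

Define $\Gamma_n=(d+2)(I-P)A_n(0,L)P$. Its graph over $V$ is a competitor for $\beta_d(0,1)$. Hence there are $z_n\in E_n\cap B(0,1)$ and unit vectors $e_n\perp V$ with

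$$\kappa_n^{-1}\langle e_n,z_n-\Gamma_nz_n\rangle\ge1/\sqrt{8L}.\tag{9}$$

The heights $h_n(z)=\langle e_n,z\rangle/\kappa_n$ satisfy $|h_n|\le2L$ on $E_n\cap B(0,2L)$. Along a subsequence, $z_n\to z_*\in V$, and $h_n\mu_n\to h\nu$ weakly on that ball, where $|h|\le2L$.

For $y\in V\cap B(0,1)$ and $t\in\{1/L,L\}$, set

$$H_t(y)=\frac{d+2}{2\,\nu(B(y,t))}\int_{B(y,t)}h(z)\Bigl(1-\frac{|z-y|^2}{t^2}\Bigr)d\nu(z).$$

This averages $h$ against a radial probability kernel. If $y_n\in E_n$ tends to $y$, differentiation and weak convergence give

$$\nabla H_t(y)=\frac{d+2}{t^2\,\nu(B(y,t))}\int_{B(y,t)}h(z)(z-y)\,d\nu=\lim_n\frac{d+2}{\kappa_n}\,PA_n(y_n,t)e_n.\tag{10}$$

We need three estimates, in which $C_D$ depends only on $D$.

*(a) Change of scale.* There are $2\log_2L$ octaves between $1/L$ and $L$. Across each one, $A_n$ changes by at most $\kappa_n/L^2$. By (10),

$$|\nabla H_{1/L}(y)-\nabla H_L(y)|\le C_D/L.$$

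*(b) Change of center.* Translating the kernel $z\mathbf 1_{\{|z|\le L\}}$ on $V$ by at most one changes it by at most $C_DL^d$ in $L^1$. Since $|h|\le2L$, equation (10) gives

$$|\nabla H_L(y)-\nabla H_L(0)|\le C_D/L.$$

*(c) Individual heights.* Let $P_n'$ be the projection onto an optimal plane for $\beta_d(y_n,1/L)$, and put $u_n=P_n'e_n/\kappa_n$. That flatness number is at most $\kappa_n$, so

$$|h_n(z)-h_n(y_n)-\langle u_n,z-y_n\rangle|\le1/L\qquad(z\in E_n\cap B(y_n,1/L)).$$

As above, $P_n'\to P$. If $u_n\ne0$, the ball therefore contains a support point $z$ with $z-y_n=u_n/(2L|u_n|)+o(1)$. Since $|h_n|\le2L$, it follows that $u_n$ is bounded.

Now average the displayed inequality with weight $(1-L^2|z-y_n|^2)_+\,d\mu_n$. The linear term vanishes in the limit, and we obtain

$$\limsup_n|h_n(y_n)-H_{1/L}(y)|\le1/L.$$

Apply (c) to $z_n$ and to $0$, where $h_n(0)=0$. By (10), the upper limit of the left side of (9) is at most

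$$H_{1/L}(z_*)-H_{1/L}(0)-\langle\nabla H_L(0),z_*\rangle+2/L.$$

By (a) and (b), this is at most $C_D/L$. For large $L=L(D)$ this contradicts (9), which proves (8).

**Step 3: absorption across scales.** Fix $r\in[Kr_-,r_+/K]$. Put

$$w(t)=\min\{t/r,r/t\}^{1/2},\qquad\Sigma=\sup_{t>0}w(t)\beta(t)\le1.$$

If $t\notin[Kr_-,r_+/K]$, then $w(t)\le\sqrt K\bigl(\sqrt{r_-/r}+\sqrt{r/r_+}\bigr)$. Changing $t$ by a factor at most $2L$ changes $w(t)$ by a factor at most $\sqrt{2L}$. For $t\in[Kr_-,r_+/K]$, inequality (8) therefore gives

$$w(t)\beta(t)\le\tfrac12\max\Bigl\{\Sigma,\ L^2\sup_{[r_-,r_+]}w\,\omega\Bigr\}.$$

Take the supremum over $t$ and absorb $\Sigma/2$. This bounds $\Sigma$, and hence $\beta(3r)\le\sqrt3\,\Sigma$, by the right side of (1).

**Step 4: the reverse distance.** Let $x\in E_d$, and let $V$ be optimal for $\beta_d(x,3r)$. Then $E\cap B(x,3r)$ lies within $\sigma=3r\beta(3r)$ of $x+V$. Put $t_*=\max\{n_0r_-,10\sigma\}$.

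Take $p\in(x+V)\cap B(x,r)$ and a nearest point $y\in E$. Then $t=|p-y|\le r$, so $y\in E_d$ and $B(y,t)\subset B(x,3r)$.

Suppose that $t>t_*$. Then $t\in J$, and Lemma 8 gives a plane $V'$ realizing $\theta_d(y,t)\le1/10$. For a unit vector $v\in V'$, the point $y+tv$ is within $t/10$ of $E\cap B(y,t)$. Hence

$$\operatorname{dist}(v,V)\le1/10+2\sigma/t\le3/10.$$

The two planes have equal dimension, so $\|P_V-P_{V'}\|\le3/10$. Since $\operatorname{dist}(p-y,V)\le\sigma\le t/10$, the point $p$ is within $4t/10$ of $(y+V')\cap B(y,t)$. It is therefore within $t/2$ of $E$, a contradiction.

So every point of the disk is within $t_*$ of $E$. To find a support point inside $B(x,r)$, first move $p$ a distance $t_*$ toward $x$, stopping at $x$ if necessary. We obtain

$$\theta_d(x,r)\le2t_*/r\le2n_0r_-/r+60\,\beta(3r).$$

Step 3 completes the proof. ∎

### C.2 Proof of Corollary 2

We use Theorem 2 of Fefferman et al. (2020) in the following form. There is $\sigma_d>0$, depending only on $d$, with this property. If a finite set $Y$ satisfies $\theta_d(y,r)\le\delta$ at all its points, where $0<\delta<\sigma_d$, then some compact smooth $d$-manifold $M$ without boundary has $d_H(Y,M)\le5\delta r$ and reach at least $r/3$.

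Apply Theorem 1 with $D=d$ and $\gamma=1/(2d+4)$. The assumption on $\lambda_d$ gives $Y=E_d$. Inequality (1) gives $\theta_d(y,r)\le3C\epsilon$. For small $\epsilon_d$, the quoted theorem applies with $\delta=3C\epsilon$. ∎

## Appendix D. The lower bound

In this appendix $D=q$, so the residual vanishes and $\Lambda=4\cdot17^q$. Put $\gamma=1/(1280q\Lambda)$.

### D.1 Atomless measures have nondegenerate scales

**Lemma 9.** *Let $\mu$ be atomless, and write $m(t)=\mu(B(x,t))$. For almost every $x$ there are arbitrarily small $t$ such that $m(2t)\le\Lambda m(t)$ and $\lambda_1(A_x(t'))\ge2\gamma$ for some $t'\in[2t,4t]$.*

*Proof.* **Step 1: two almost-everywhere properties.** Remove the countably many lines of positive mass, then the $2$-planes of positive remaining mass, and so on. This splits $\mu$ into countably many mutually singular pieces, each satisfying (P3). By the density theorem, $\mu(\partial B(x,t))/m(t)\to0$ for almost every $x$.

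Differentiation of measures also gives $\liminf_{t\downarrow0}m(t)/t^q>0$ almost everywhere. Since $\Lambda>2^q$, there are then arbitrarily small *doubling* radii, meaning radii with $m(2t)\le\Lambda m(t)$.

**Step 2: failure forces slow growth.** Suppose $x$ has both properties but the conclusion fails. Let $t$ be a small doubling radius. We claim that $m(4t)<1.1\,m(2t)$.

Otherwise, let $t'\in[2t,4t]$ be the least radius with $m(t')\ge1.1\,m(2t)$. Small spheres are negligible, so $m(t')\le2m(2t)$. Conditionally on $B(x,t')$, the ball $B(x,t)$ has probability at least $1/(2\Lambda)$, and the complement of $B(x,2t)$ has probability at least $1/20$. These sets are at distance at least $t$. For two independent conditional draws,

$$\operatorname{tr}A_x(t')=\frac{\mathbb E|Z-Z'|^2}{2t'^2}\ge\frac1{640\Lambda}=2q\gamma.$$

This is the conclusion assumed to fail, so the claim holds.

In particular $2t$ is again doubling, and the claim can be iterated up to a fixed radius. The starting radius is arbitrarily small. Hence, for all small $\rho$,

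$$m(4\rho)\le1.1^3\,m(\rho)\le\tfrac32m(\rho).\tag{11}$$

**Step 3: slow growth occurs on a countable set.** Fix $k$, and suppose two support points satisfy (11) for all $\rho\le1/k$. If their distance is $3\rho$ with $0<\rho\le1/k$, their $\rho$-balls are disjoint, and both lie in each $4\rho$-ball. The point with the lighter $\rho$-ball then violates (11).

For each $k$ these points therefore form a finite set. The union over $k$ is null, because $\mu$ is atomless. ∎

### D.2 Proof of the lower bounds in Theorem 3

We use two classical results for a nonempty compact set in $\mathbb R^q$ and $1\le d<q$.

- **Reifenberg (1960).** There is $\delta_q>0$ such that, if $\theta_d\le\delta_q$ at all points and all radii below some $r_0>0$, the set is a topological $d$-manifold. In particular its Hausdorff dimension is at least $d$.
- **Mattila and Vuorinen (1990).** If $\beta_d\le\delta$ at all points and all radii below some $r_0>0$, its Hausdorff dimension is at most $d+C(q)\delta^2$.

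Let $\epsilon_1=\epsilon_1(q)\le\min\{\epsilon_0,\gamma/2\}$ be sufficiently small. If $\omega_\mu\ge\epsilon_1$, the asserted lower bounds hold for $\mu$. So assume $\omega_\mu<\epsilon_1$, and choose $r_0$ with $\omega\le\epsilon_1$ on $(0,r_0]$.

For $x,t$ as in Lemma 9, stability over two octaves gives $\lambda_1(A_x(t))\ge\gamma$. Thus $(x,t)$ is regular. Lemma 8 extends regularity at $x$ to all radii up to $r_1=r_0/n_0$. Such points $x$ are dense in $E$, so Lemma 8 extends it to all of $E\times(0,r_1]$.

Apply Theorem 1 on $[r_-,r_1]$ and let $r_-\downarrow0$. The partition does not depend on $r_-$, since it is given by the rank. For $r\le r_1/K$ we obtain

$$\sup_{x\in E_d}\theta_d(x,r)\le C\left(\sup_{0<t\le r_1}\min\Bigl\{\frac tr,\frac rt\Bigr\}^{1/2}\omega(t)+\sqrt{\frac r{r_1}}\right).\tag{12}$$

As $r\downarrow0$, the upper limit of the right side is at most $C\omega_\mu$.

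The set $E_q$ is empty. Indeed, at a point of $E_q$ maximizing a linear functional, $\theta_q$ would equal $1$ at all small radii. Let $d\in\{1,\dots,q-1\}$ be the largest index with $E_d\ne\varnothing$. The two quoted theorems, applied to the separated pieces, give

$$d\le\dim_HE\le d+C'\omega_\mu^2<d+1.$$

Thus $s=\dim_HE$ lies in $[1,q)$, and $s-\lfloor s\rfloor\le C'\omega_\mu^2$. This proves all the lower bounds. ∎

### D.3 Proof of Corollary 4

For $2^{-j}\le t\le2^{-j+1}$, the triangle inequality gives $\omega(t)\le2\omega(2^{-j})+\omega(2^{-j+1})$. Hence $\omega_\mu=0$, and (12) applies. At $r=2^{-i}$, its right side is at most a constant times

$$\sum_{j\ge0}2^{-|i-j|/2}\,\omega(2^{-j})+2^{-i/2}.$$

This is summable in $i$. ∎

## Appendix E. Proof of Proposition 5 and of the upper bounds

**Step 1: a closed Koch curve.** Put $\rho=1/(2+2\cos\alpha)$, so that $4\rho=1+O(\alpha^2)$. Let $g_0$ parametrize, at unit speed, a regular polygon with $\lceil2\pi/\alpha\rceil$ unit sides. Obtain $g_{n+1}$ by replacing each edge of $g_n$ with four edges of length $\rho^{n+1}$. They make angles $0,\alpha,-\alpha,0$ with their parent and are traversed in equal times.

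Each edge of $g_n$ takes time $4^{-n}$, and consecutive edges turn by at most $2\alpha$. The difference $g_{n+1}-g_n$ is $O(\alpha\rho^n)$ across the current edge and $O(\alpha^2\rho^n)$ along it. Let $g=\lim g_n$.

Fix $u$ and $n$. Let $e,e^\perp$ be the orthonormal frame of an edge of $g_n$ at time $u$. If $|v-u|\le16\cdot4^{-n}$ and $k\ge n$, the edge of $g_k$ at time $v$ makes an angle $O((k-n+1)\alpha)$ with $e$. Summing over $k$ gives

$$g(v)-g(u)=\bigl[(4\rho)^n(v-u)+O(\alpha^2\rho^n)\bigr]e+O(\alpha\rho^n)\,e^\perp.\tag{13}$$

For small $\alpha$, it follows that

$$\rho^n/8\le|g(v)-g(u)|\le2\rho^n\qquad(4^{-n-1}<|v-u|\le4^{-n}).$$

Parameters at circular distance at least one have images at distance at least $1/4$, because $g-g_0=O(\alpha)$. Thus $g$ is injective, and locally

$$|g(v)-g(u)|\asymp|v-u|^{1/s_1},\qquad s_1=\frac{\log4}{\log(1/\rho)}.$$

**Step 2: rotate the curve.** Translate $g=(g^1,g^2)$ so that $g^1\ge1$. Let $\mu$ be the image of the uniform product measure under

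$$G(v,\xi)=(g^1(v)\xi,\ g^2(v))\in\mathbb R^{d+1},\qquad\xi\in S^{d-1}.$$

Direct expansion gives

$$|G(v,\xi')-G(u,\xi)|^2=|g(v)-g(u)|^2+g^1(u)g^1(v)|\xi'-\xi|^2.$$

So $\mu$ is Ahlfors $(s_1+d-1)$-regular. This proves assertion 1.

**Step 3: compute the covariance.** Fix $x=G(u,\xi)$ and $r\le\alpha^2$. Choose $n$ with $\rho^{n+1}<r\le\rho^n$. By Step 1, the preimage of $B(x,2r)$ lies in the range where (13) holds.

Let $\zeta$ be the projection of $g^1(u)\xi'$ onto $\xi^\perp$, and use the coordinates

$$w=\bigl((4\rho)^n(v-u),\ \zeta\bigr)\in\mathbb R^d.$$

The sampling density in these coordinates is constant up to a factor $1+O(r^2)$. By (13), in a suitable orthonormal frame of $\mathbb R^d\times\mathbb R$,

$$G(v,\xi')-x=\bigl(w+O(\alpha^2r),\ O(\alpha r)\bigr).$$

The curvature of the sphere contributes $O(r^2)$, which is absorbed because $r\le\alpha^2$.

For $r\le t\le2r$, the preimage of $B(x,t)$ thus lies between the balls $\{|w|\le t-C\alpha^2r\}$ and $\{|w|\le t+C\alpha^2r\}$. In the same frame for all these $t$,

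$$A_x(t)=\begin{pmatrix}I_d/(d+2)+O(\alpha^2)&O(\alpha)\\ O(\alpha)&O(\alpha^2)\end{pmatrix}.$$

This proves assertion 2.

By interlacing, the top $d$ eigenvalues are at least $1/(d+2)-C\alpha^2$. The last eigenvalue is nonnegative, and the trace is $d/(d+2)+O(\alpha^2)$. These facts give assertion 3. Assertion 4 follows from assertion 1 and the Mattila–Vuorinen theorem. ∎

**Step 4: the upper bounds in Theorem 3.** Let $1\le d<q$. As $\alpha$ varies, the construction realizes every dimension $s$ slightly above $d$, with $\omega_\mu\le C\alpha\le C'\sqrt{s-d}$. For $s=d$, the uniform measure on a round $d$-sphere has $\omega_\mu=0$.

For every remaining $s$, the claimed upper bound follows from $\omega\le1$. The class is nonempty in each case, since Cantor sets and balls carry atomless measures and realize all dimensions in $[0,q]$. ∎

## References

- G. Alberti, L. Ambrosio and P. Cannarsa (1992). On the singularities of convex functions. *Manuscripta Math.* 76.
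- E. Arias-Castro, G. Lerman and T. Zhang (2017). Spectral clustering based on local PCA. *J. Mach. Learn. Res.* 18.
- M. Badger and S. Lewis (2015). Local set approximation: Mattila–Vuorinen type sets, Reifenberg type sets, and tangent sets. *Forum Math. Sigma* 3.
- U J. Choi (2026). Manifold hypothesis: conditional certificates and consistent intrinsic dimension estimation. arXiv:2609.21311.
- V. Chousionis, J. Garnett, T. Le and X. Tolsa (2016). Square functions and uniform rectifiability. *Trans. Amer. Math. Soc.* 368.
- G. David, C. Kenig and T. Toro (2001). Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. *Comm. Pure Appl. Math.* 54.
- G. C. David and V. Vellis (2026). Flatness, Menger curvature, and parametrization. arXiv:2606.14013.
- C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan (2020). Reconstruction and interpolation of manifolds I: the geometric Whitney problem. *Found. Comput. Math.* 20.
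- B. Kirchheim and D. Preiss (2002). Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90.
- O. Kowalski and D. Preiss (1987). Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* 379.
- U. Lim, H. Oberhauser and V. Nanda (2024). Tangent space and dimension estimation with the Wasserstein distance. *SIAM J. Appl. Algebra Geom.* 8.
- A. Little, M. Maggioni and L. Rosasco (2017). Multiscale geometric methods for data sets I: multiscale SVD, noise and curvature. *Appl. Comput. Harmon. Anal.* 43.
- J. Marstrand (1964). The $(\varphi,s)$ regular subsets of $n$-space. *Trans. Amer. Math. Soc.* 113.
- P. Mattila and D. Preiss (1995). Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. *J. London Math. Soc.* 52.
- P. Mattila and M. Vuorinen (1990). Linear approximation property, Minkowski dimension, and quasiconformal spheres. *J. London Math. Soc.* 42.
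- D. Preiss (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125.
- D. Preiss, X. Tolsa and T. Toro (2009). On the smoothness of Hölder doubling measures. *Calc. Var. Partial Differential Equations* 35.
- E. R. Reifenberg (1960). Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Math.* 104.
- M. Villa (2019). A square function involving the center of mass and rectifiability. arXiv:1910.13747.
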